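# Posse Bandits: Optimally Tracking a Moving Optimum among Extremely Many Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for nonstationary bandits with non-convex payouts charge each move of the best arm as a new search of the whole action space. For Lipschitz payouts on $[0,1]^d$ whose optimum travels a distance $P\ge1$ in $T$ rounds, this gives regret $P^{1/(d+3)}T^{(d+2)/(d+3)}$. We show that the minimax regret is $P^{1/(d+2)}T^{(d+1)/(d+2)}$ up to logarithms, and attain it without knowing $P$. The bound persists when path length is replaced by the smaller $d$-variation. An optimum that traces a space-filling curve therefore costs no more than one that stands still. These results follow from a theorem for $K$ arms with arbitrary payouts fixed in advance: a move costs only the number of arms within the distance moved. With matching lower bounds, this determines the minimax tracking regret on every compact metric space, up to logarithms.

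## 1 Introduction

In a multi-armed bandit problem, a policy picks an arm $x_t\in\mathcal X$ in each of $T$ rounds and sees only its payout $y(x_t,t)\in[0,1]$. Write $\mu(x,t)=\mathbb E\,y(x,t)$. We assume that the payouts of different rounds are independent and do not react to the policy. An arbitrary deterministic table fixed in advance is a special case. The regret against a fixed comparator $u=(u_1,\dots,u_T)$ is
$$R_T(u)=\mathbb E\sum_{t=1}^T\big[\mu(u_t,t)-\mu(x_t,t)\big].$$
When each $u_t$ is a best arm, this is the dynamic regret.

Everett et al. [6] drew attention to problems in which the number of arms $K$ exceeds the number of rounds $T_w$ over which payouts change. Their Quick-Draw policy uses a metric $D$ on the arms to share information across space and time. They support it with experiments and leave its nonstationary regret unanalysed.

The worst case over payouts that are Lipschitz in space and time is understood. In that worst case the optimum jumps: one peak fades while another grows far away. In applications such as weather, a peak often travels instead. We ask how much a policy can gain when the best arm moves only a short distance at a time.

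Searching near the last good arm looks like an easy answer. However, the policy is never told where the comparator is. The comparator can move while paying no more than other arms, and false trails can lead a local search away.

We show that locality can nevertheless be exploited in full. For a finite set of arms and $x'\ne x$, put
$$\operatorname{rk}(x,x')=\big|\{z\ne x: D(x,z)\le D(x,x')\}\big|,\qquad \operatorname{rk}(x,x)=0 .$$
Define the *volume variation* and, for $p\ge1$, the *$p$-variation* by
$$\operatorname{Vol}(u)=\max_{t_0<\dots<t_n}\sum_{i}\operatorname{rk}(u_{t_{i-1}},u_{t_i}),\qquad V_p(u)=\max_{t_0<\dots<t_n}\sum_i D(u_{t_{i-1}},u_{t_i})^p .$$
The maxima range over subsequences of every length. In a metric space, $V_1$ is the path length.

Our main theorem gives one policy, called Posse, for which
$$R_T(u)=\tilde O\Big(\sqrt{(K+\operatorname{Vol}(u))\,T}\Big)\quad\text{for every }u .$$
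Tildes hide logarithmic factors. The table lists some consequences. Its last three rows concern Lipschitz payouts on $[0,1]^d$.

| Motion of the comparator | From earlier work | This paper |
|---|---|---|
| $S\ge1$ unit steps among $K$ arms on a line | $\sqrt{KST}$ | $\sqrt{(K+S)T}$ |
| Path length $P\ge1$ | $P^{\frac1{d+3}}T^{\frac{d+2}{d+3}}$ | $P^{\frac1{d+2}}T^{\frac{d+1}{d+2}}$ |
| Speed $1/T_w$, with $T\ge T_w$ | $T\,T_w^{-\frac1{d+3}}$ | $T\,T_w^{-\frac1{d+2}}$ |
| One pass along a Hilbert curve | $T^{\frac{2d+1}{2d+2}}$ | $T^{\frac{d+1}{d+2}}$ |

## 2 Review of Existing Methods

For stationary Lipschitz payouts on $[0,1]^d$, the minimax regret is $\tilde\Theta(T^{(d+1)/(d+2)})$ [10, 11]. The stationary bound in [6] has the form $\tilde O(C^2\sqrt T)$. Its bandwidth condition forces $C^2\ge T$, so it does not improve on this rate, and we do not use it.

Under drift, Slivkins [16] and Héliou et al. [8] obtain the exponent $1/(d+3)$ in terms of the change in the payouts. Nguyen, Gaucher and Vernade [14] adapt to an unknown number of significant shifts, and [20] applies their method to smoothly drifting gaps. These measures do not account for how far the optimum moves. For a cone that crosses $[0,1]$ once, the bound of [14] is $\tilde O(T^{3/4})$, whereas ours is $\tilde O(T^{2/3})$.

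Path-length bounds go back to Zinkevich [19]. They are known under bandit feedback for convex losses [13, 18]. Without convexity, the best bound we know comes from running Exp3.S [1] on an $\epsilon$-grid. With $\epsilon^{-d}$ arms and $P/\epsilon$ switches, its regret is $\tilde O(\epsilon T+\sqrt{\epsilon^{-d-1}PT})$. This gives the exponent $1/(d+3)$ again.

The closest finite-armed result is that of Zhang [17], who attains $\tilde O(\sqrt{K(S+1)T})$ without knowing the number of switches $S$. Our theorem for the uniform metric recovers this, with more logarithms. Zhang also uses gains observed on intervals to justify further exploration.

Several other ingredients have precedents. Sampling with probability inverse to rank comes from small-world networks [9, 12]. Multiplicative betting against a default is used in [5], and dyadic interval covers in [4]. Our stack of layers resembles online boosting [2, 3] and the bootstrapping in [15]. The main new ingredient is the search procedure of Section 3.2 and its analysis.

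## 3 The Posse Bandit Policy

Let $K,T\ge2$ and $L=\lceil4\log_2(KT)\rceil$. In Sections 3 and 4, $D$ may be any function with values in $[0,\infty]$. We condition on the payout table and treat it as deterministic.

The policy is a stack of copies of one subroutine, called a *layer*. A layer can play the $K$ arms and an extra *default* arm $0$. Write
$$a(x,t)=y(x,t)-y(0,t)$$
for the *advantage* of $x$. A layer aims to collect a small fraction of the comparator's total advantage. It divides time into blocks of $\ell$ rounds. In each block, *scouts* propose a list of arms and *trials* test them. The parameters $g,\ell,H,J$ are set in Section 3.3.

### 3.1 Trials

A block has $M=g^2/(4\ell)$ positions. Given a list $z_1,\dots,z_k$ with $k\le M$, start trial $i$ with wealth $W_i=1$. In each round draw $\omega_t$ independently. It takes each of the values $\pm1,\dots,\pm M$ with probability $q=\ell/g^2$, and the value $0$ with probability $1/2$. Put $\theta=g/\ell$.

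- If $\omega_t=+i$ and trial $i$ is running, play $z_i$ and multiply $W_i$ by $1+\theta\,y(z_i,t)$.
- If $\omega_t=-i$ and trial $i$ is running, play the default and multiply $W_i$ by $1-\theta\,y(0,t)$.
- If $\omega_t=0$ and $\sum_iW_i$ has not yet reached $g/4$ in this block, play the arm of each running trial $i$ with probability $2W_i/g$.
- In all remaining cases, play the default.

A trial stops when $W_i\ge g/4$, which we call a *hit*. It also stops when $W_i<e^{-4L^2}$ or the block ends. Given the $\omega_t$, the outcome of a trial depends only on its block, position and arm.

### 3.2 Scouts

Order the arms by distance from $x$, with $x$ itself first. Let $\kappa(\cdot\mid x)$ give the $k$-th arm probability proportional to $1/k$. Then
$$\kappa(x'\mid x)\ge\frac1{L\,(1+\operatorname{rk}(x,x'))}.\tag{1}$$

Scouts form a tree below a permanent root of level $J+1$. A scout has a level $j\in\{0,\dots,J\}$, an anchor arm, a birth block, and a set of blocks credited to it.

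*Creating* a scout at $(x,n)$ gives it anchor $x$, birth block $n$, and credit for block $n$. If its level is $j\ge1$, we also create its first child at $(x,n)$ with level $j-1$, and so on down to level $0$.

Block $n$ proceeds as follows.

1. Each scout draws an arm from $\kappa(\cdot\mid\text{its anchor})$. The root draws each arm with probability $2^{-J}$, and otherwise draws nothing.
2. The list of a node consists of its children's lists, oldest child first, followed by its own draw. The root's list is sent to the trials.
3. If there is a hit, take the first one in the list. Credit block $n$ to the node that drew it and to that node's ancestors. Create a child of that node, one level lower, at the hit arm and block $n$.
4. Consider each scout, with level $j$, birth block $s$ and $b$ credits. It *succeeds* if $b\ge2^j$. Otherwise it *expires* if $n-s\ge Hb$. In either case, remove it and its descendants.

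A level-$0$ scout succeeds at birth and never draws.

Expiry makes every search pay for itself. Anchors never move, and children have half their parent's quota. A false trail therefore ends after a bounded number of credits, and those credits fund more searching near the parent's anchor. The ordering of the list keeps younger siblings from influencing older ones.

### 3.3 Setting the parameters

A layer restarts in epochs of $m=1,2,4,\dots$ of its own rounds. Call $g,\ell\in\{1,2,4,\dots\}$ an *admissible* pair if
$$2g\le\ell\le\min\{m,\ g^2/(40L^3)\}.$$
At the start of an epoch, the layer selects each admissible pair with probability $L^{-2}$. With the remaining probability it plays the default throughout the epoch. It sets
$$H=\Big\lfloor\frac{g^2}{40L^3\ell}\Big\rfloor,\qquad J=\Big\lceil\log_2\Big(K+\frac{\sqrt{Km}}g\Big)\Big\rceil\le L .$$
Theorem 1 shows that lists have at most $3HL^2\le M$ entries, so they always fit.

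### 3.4 Stacking the layers

**Algorithm 1 (Posse).** Put $\gamma=1/(144L^4)$ and $k_*=\lceil2\gamma^{-1}\ln T\rceil$. Start independent layers $0,\dots,k_*-1$. Each holds the action it intends to play next. In round $t$:

1. Let $X_t^{k_*}$ be arm $1$. For $k=k_*-1,\dots,0$, let $X_t^k$ be the intended action of layer $k$, or $X_t^{k+1}$ if that action is the default.
2. Draw $k_t$ independently, with $\Pr(k_t=k)=\gamma(1-\gamma)^k$ for $k<k_*$ and $\Pr(k_t=k_*)=(1-\gamma)^{k_*}$.
3. Play $X_t^{k_t}$. If $k_t<k_*$, give the payout to layer $k_t$ and advance only that layer.

### 3.5 Comparison with Quick-Draw

On a planar grid of spacing $\delta$, $\kappa(x'\mid x)$ is proportional, within constant factors, to $1/(\delta^2+D(x,x')^2)$. This is the shape of the Quick-Draw precision function. Quick-Draw uses it to average past payouts, while Posse uses it to choose where to look. In dimension $d$ the power becomes $d$.

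Posse is also cheap to run. A block of $\ell$ rounds has at most $M\le\ell/16$ trials, and each round changes at most one wealth. Given a routine that returns the $k$-th nearest arm to an anchor, the amortized number of operations per round is polylogarithmic in $KT$.

## 4 Regret Bound

All proofs are in the appendix, and $C$ denotes an absolute constant that may change between occurrences. Write $[N]=\{1,\dots,N\}$.

The first result says that the scouts win a constant fraction of the blocks available to any slowly moving sequence, whatever false trails are present.

**Theorem 1.** *Run the scouts for $N\le T$ blocks, with integers $H\ge1$ and $\log_2K\le J\le L$. Suppose that a fixed table determines whether each arm is a hit in each position of each block. Let $v_1,\dots,v_N$ be arms, and let $G\subseteq[N]$ be such that $v_n$ is a hit in every position of block $n$ whenever $n\in G$. Let $Z$ be the set of blocks in which the scouts' list contains a hit.*

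*(a) Every list has at most $3HL^2$ entries. Excluding the root, at most $LH|Z|$ draws are made in total.*

*(b)* $\displaystyle \mathbb E|Z|\ge\frac13\Big(|G|-8L^3\big(2N/H+\operatorname{Vol}(v)+2^J\big)\Big).$

The trials convert hits into payout.

**Lemma 1.** *Fix a block, and condition on the past and on a list of $k\le M$ arms.*

*(a) The layer's expected advantage in the block is at least $\frac g4\Pr(\text{some trial hits})-5L^2k\ell/g$.*

*(b) Suppose the advantage of $x$ sums to at least $3Lg$ on the block, and to at least $-3L^2g$ on every prefix. Then a trial of $x$ in any given position hits with probability at least $1-e^{-L}$.*

Together these give the guarantee for one layer.

**Lemma 2.** *For every fixed payout table on $n\le T$ rounds and every sequence $u$ of non-default arms, a layer satisfies*
$$\mathbb E\sum_{t\le n}a(x_t,t)\ \ge\ \gamma\sum_{t\le n}a(u_t,t)-CL^5\sqrt{(K+\operatorname{Vol}(u))\,n}.$$

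Each layer thus removes a fraction $\gamma$ of the regret left by its default. Stacking the layers gives the main result.

**Theorem 2.** *For every $D$, every payout table fixed in advance and every comparator $u$, Posse satisfies*
$$R_T(u)\le CL^{11}\sqrt{(K+\operatorname{Vol}(u))\,T}.$$
*The same bound holds for random payouts as in Section 1.*

No continuity of the payouts is assumed, in space or in time.

## 5 Minimax Rates on Every Metric Space

For a finite metric space $\mathcal N$, define
$$\lambda_p(\mathcal N)=\max_{x\ne x'}\frac{\operatorname{rk}(x,x')}{D(x,x')^p},$$
with ranks computed in $\mathcal N$, and with $\lambda_p=0$ for a single point. Up to normalization, $\lambda_1$ is the local density used in the study of graph bandwidth [7]. Constants implicit in this section may depend on $p$ and, for cubes, on $d$.

**Theorem 3.** *Let $\mathcal X$ be any metric space with $K\ge2$ points, and allow arbitrary payouts. The minimax regret against comparators with $V_p(u)\le P$ is*
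$$\tilde\Theta\Big(\min\Big\{T,\ \sqrt{(K+\lambda_p(\mathcal X)P)\,T}\Big\}\Big).$$
*Posse attains it for all $p\ge1$ and $P\ge0$ simultaneously.*

Now let $\mathcal X$ be a compact metric space of diameter $1$, and let $T\ge16$. For $\epsilon=1,\frac12,\frac14,\dots$, choose nested sets $\mathcal N_\epsilon$, each maximal among sets with pairwise distances greater than $\epsilon$. Let $\epsilon_*$ be the largest such $\epsilon$ satisfying
$$|\mathcal N_\epsilon|-1+\lambda_p(\mathcal N_\epsilon)P\ \ge\ \epsilon^2T.\tag{2}$$

**Theorem 4.** *Suppose each $\mu(\cdot,t)$ is $1$-Lipschitz. There is a policy, depending only on $\mathcal X$ and $T$, such that for all $p\ge1$, $P\ge0$ and $u$ with $V_p(u)\le P$,*
$$R_T(u)\le C\,2^{p/2}(\ln T)^{12}\,\epsilon_*T.$$
*Conversely, for each $p$ and $P$, every policy has $R_T(u)\ge2^{-(p+11)/2}\epsilon_*T$ on some such instance. In that instance the payouts are Bernoulli and every $u_t$ is a best arm.*

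**Corollary 1.** *On $[0,1]^d$ with the maximum norm, put $r=\max\{p,d\}$. For $0\le P\le T$, the minimax regret is*
$$\tilde\Theta\Big(T^{\frac{d+1}{d+2}}+P^{\frac1{r+2}}\,T^{\frac{r+1}{r+2}}\Big).$$

The rate is the same for all $1\le p\le d$. The Hilbert curve is Hölder with exponent $1/d$, so it has $V_d=O(1)$ and can be tracked at the stationary rate.

## 6 Application to Drifting Payouts

We return to the setting of [6]. Let each $\mu(\cdot,t)$ be $1$-Lipschitz on $[0,1]^d$, let $T_w\ge4$ be an integer, and let $T\ge4T_w$. Consider two conditions:

- **(A)** $|\mu(x,t+1)-\mu(x,t)|\le1/T_w$ for all $x$ and $t$.
- **(B)** Some sequence of best arms moves at most $1/T_w$ per round.

Condition (B) holds, for example, when the landscape is carried by an unknown flow of speed at most $1/T_w$.

**Corollary 2.** *Without knowing $T_w$, the policy of Theorem 4 has dynamic regret per round $\tilde O(T_w^{-1/(d+3)})$ under (A), and $\tilde O(T_w^{-1/(d+2)})$ under (B). Every policy has dynamic regret per round $\Omega(T_w^{-1/(d+2)})$ on some instance satisfying both.*

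The first rate recovers the known worst-case bound. The second equals the rate for an environment that stays frozen for $T_w$ rounds at a time.

## 7 Conclusion

Nonstationary bandits with non-convex payouts admit sharp path-length guarantees. A move of the comparator costs the number of arms within the distance moved. This determines the minimax regret on every compact metric space, and one policy attains it without knowing how far the comparator travels.

The logarithmic factors are large, so the results concern rates and make no claim about practical horizons. The bounds hold in expectation, and the proofs rely on payouts that do not react to the policy.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

**Part (a).** Each block of $Z$ is credited to exactly one scout of each level. A scout born in block $s$ that draws in block $n$ has at least $(n-s)/H$ credits among the blocks $s,\dots,n-1$. It therefore makes at most $H$ draws per credit. Summing over the $J\le L$ levels that draw gives at most $LH|Z|$ draws.

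Fix a block $n$ and a level. A drawing scout with $2^i\le n-s<2^{i+1}$ holds at least $2^i/H$ of the preceding $2^{i+1}$ blocks. There are thus at most $2H$ such scouts. Summing over $i$ and over levels, and adding the root, bounds the list length by $2HL^2+1$.

**Part (b).** *A clock.* Set $c(0)=0$ and $c(n)=2n/H+\operatorname{Vol}(v_1,\dots,v_n)$. For $1\le s<n$, extending an optimal subsequence to $s$ and then to $n$ shows that
$$c(n)-c(s)\ge2(n-s)/H+\operatorname{rk}(v_s,v_n).\tag{3}$$
For real $b\ge0$, let
$$I(s,b)=\{n\in[N]:c(s)\le c(n)\le c(s)+b\}.$$
For $F\subseteq[N]$, call $s\in F$ *$j$-good in $F$* if
$$|F\cap I(s,b)|\ge8L^2j\,b\qquad\text{for all }0\le b\le2^j.$$
This property depends only on $F\cap I(s,2^j)$, and it is preserved when $F$ grows.

*Revealing children in order of birth.* Call a table *valid* if $v_n$ is a hit in every position of block $n$ for all $n\in G$. An *isolated run* consists of one scout and its descendants. Its list is answered by a fixed valid table, and hits are ignored outside a fixed set $O$ of *open* blocks.

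Consider a parent that is never removed. This is either the root, with $O=[N]$, or the top scout of an isolated run with its own removal suspended. Let $Z_n$ be the set of all blocks, including future ones, credited to its children born before block $n$.

A child's entries follow those of its older siblings and precede the rest of the parent's list. Its life is therefore unaffected by younger siblings and by the parent's later draws. We may generate the process in steps: step $n$ reveals the parent's draw in block $n$ and, if that draw produces a child, the child's entire life. Conditional on the steps before $n$, two facts hold.

1. The set $Z_n$ is known. If $n\in(G\cap O)\setminus Z_n$ and the parent draws $v_n$, a child is created at $(v_n,n)$.
2. That child's life is an isolated run with open set $O\setminus Z_n$. Its table is the parent's table, with positions shifted by the lengths of the older siblings' lists. This table is again fixed and valid.

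**Claim.** *Let $j\le J$, and let $s$ be $j$-good in $G\cap O$. In an isolated run, a level-$j$ scout created at $(v_s,s)$ succeeds at a block of $I(s,2^j)$ with probability at least $1-je^{-L}$.*

We use induction on $j$, noting that $1-je^{-L}\ge1/2$. A level-$0$ scout succeeds at birth.

For $j\ge1$, suspend the scout's removal. The modified run agrees with the true run until the true scout is removed. Let $Y$ be the set of its credits in $I(s,2^j)$ in the modified run.

Let $\mathcal A$ be the event that its first child succeeds at a block of $I(s,2^{j-1})$. Since $s$ is also $(j-1)$-good, $\Pr(\mathcal A)\ge1-(j-1)e^{-L}$.

On $\mathcal A$, the scout cannot expire before its first child succeeds, because it has the same birth block and at least as many credits. From then on it has at least $2^{j-1}$ credits, so it cannot expire before the end of block $s+H2^{j-1}$. By (3), this covers all of $I(s,2^j)$. The true scout therefore succeeds as claimed whenever $\mathcal A$ holds and $|Y|\ge2^j$.

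Call $n\in I(s,2^{j-1})\setminus\{s\}$ an *opportunity* if it is $(j-1)$-good in $(G\cap O)\setminus Z_n$. This is determined before step $n$. At an opportunity, (1) and (3) show that the scout draws $v_n$ with probability at least $1/(L2^j)$. By the two facts and induction, with conditional probability at least
$$\pi=\frac1{L2^{j+1}}$$
a child is born and succeeds within $I(n,2^{j-1})\subseteq I(s,2^j)$. Call the opportunity *fruitful* in that case. Siblings have disjoint credits, so $\mathcal A$ and one fruitful opportunity together imply $|Y|\ge2^j$.

Suppose that $|Y|<2^j$. Apply Lemma 3 below to $F=(G\cap O)\setminus Y$, with level $j-1$ and $b_0=2^{j-1}$. It gives $b\in[2^{j-1},2^j]$ such that the number of $(j-1)$-good blocks of $F$ in $I(s,2^{j-1})$ is at least
$$8L^2jb-|Y|-8L^2(j-1)b\ \ge\ (8L^2-2)2^{j-1}.$$
Here we used that $s$ is $j$-good. Each of these blocks is an opportunity, because $s\in Y$ and $Z_n\cap I(s,2^j)\subseteq Y$.

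Hence, on $\mathcal A\cap\{|Y|<2^j\}$, at least $(8L^2-2)2^{j-1}$ opportunities occur and none is fruitful. By successive conditioning, this has probability at most
$$\exp\big(-\pi(8L^2-2)2^{j-1}\big)\le e^{-L}.$$
The claim follows.

*The root.* Now call $n$ an opportunity if it is $J$-good in $G\setminus Z_n$. At an opportunity the root draws $v_n$ with probability $2^{-J}$. By the claim, the resulting child earns $2^J$ credits with probability at least $1/2$. So $\mathbb E|Z|$ is at least half the expected number of opportunities.

Apply Lemma 3 to $F=G\setminus Z$, with level $J$, $s=0$ and $b_0=c(N)$. Since $Z_n\subseteq Z$, the number of opportunities is at least
$$|G|-|Z|-8L^3\big(c(N)+2^J\big).$$
Taking expectations and rearranging proves (b). ∎

The covering argument used above is a form of Riesz's rising sun lemma.

**Lemma 3.** *Let $F\subseteq[N]$, $0\le s\le N$, $j\ge0$ and $b_0\ge0$. There is $b\in[b_0,b_0+2^j]$ such that $I(s,b_0)$ contains at least $|F\cap I(s,b)|-8L^2jb$ blocks that are $j$-good in $F$.*

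*Proof.* Take the first block $n\in F\cap I(s,b_0)$ that is not $j$-good. Choose $b_n\le2^j$ with $|F\cap I(n,b_n)|<8L^2jb_n$. Repeat with the first such block beyond $I(n,b_n)$, until none remains.

The real intervals $[c(n),c(n)+b_n]$ are disjoint. Let $b\ge b_0$ be the smallest number such that they all lie in $[c(s),c(s)+b]$. Then $b\le b_0+2^j$, and the intervals cover at most $8L^2jb$ blocks of $F$. Every other block of $F\cap I(s,b)$ lies in $I(s,b_0)$ and is $j$-good. ∎

### A.2 Proof of the regret bound

**Proof of Lemma 1.** Let $\xi_t$ be the relative change in the wealth of a running trial of arm $x$. Conditional on the past,
$$|\xi_t|\le\tfrac12,\qquad\mathbb E\,\xi_t=q\theta\,a(x,t)=\frac{a(x,t)}g,\qquad\mathbb E\,\xi_t^2\le2q\theta^2=\frac2\ell .$$

(a) Plays of the default have zero advantage. The plays with $\omega_t=+i$ have total expected advantage $qg\,\mathbb E\sum_t\xi_t$, where the sum runs while trial $i$ is running. Since $\xi\ge\ln(1+\xi)$, this sum is at least the logarithm of the final wealth, which is at least $-4L^2-1$. These plays therefore cost at most $(4L^2+1)\ell/g$ per trial.

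Until the total wealth reaches $g/4$, the case $\omega_t=0$ contributes $\sum_iW_i\,a(z_i,t)/g$ to the expected advantage of round $t$, summed over running trials. This is exactly the expected change in total wealth. The total wealth starts at $k$, stays positive, and reaches $g/4$ if any trial hits. By optional stopping, these plays gain at least $\frac g4\Pr(\text{some trial hits})-k$. Adding the two contributions and using $\ell\ge2g$ proves (a).

(b) Consider the wealth $W(t)$ after $t$ rounds of the block, with the stopping rules ignored. Let $A(t)$ be the cumulative advantage of $x$. For $\xi\ge-1/2$ we have $(1+\xi)^{-1}\le1-\xi+2\xi^2$. Therefore
$$W(t)^{-1}\exp\big(A(t)/g-4t/\ell\big)$$
is a nonnegative supermartingale starting at $1$. By Ville's maximal inequality, with probability at least $1-e^{-L}$ it stays below $e^L$.

On this event, $\ln W(t)\ge A(t)/g-2L$ for all $t$. The wealth then never falls below $e^{-4L^2}$, and $W(\ell)\ge e^L\ge g/4$. So the trial hits. ∎

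**Proof of Lemma 2.** First consider one full epoch of length $m$. Put $V=K+\operatorname{Vol}(u)$ and $A=\sum_ta(u_t,t)$. Let $\Gamma(g,\ell)$ be the layer's expected advantage when it selects $(g,\ell)$.

The root makes $(m/\ell)K2^{-J}\le g\sqrt{Km}/\ell$ draws in expectation. The choice of $H$ gives $LH\cdot5L^2\ell/g\le g/8$. Lemma 1(a) and Theorem 1(a) therefore yield
$$\Gamma(g,\ell)\ge\frac g8\,\mathbb E|Z|-5L^2\sqrt{Km}.\tag{4}$$
In particular, no choice loses more than $5L^2\sqrt{Km}$. If $V\ge m$, then $A\le\sqrt{Vm}$, and the required bound for the epoch follows. Otherwise, fix the power of two $g$ with
$$\sqrt{m/V}\le g<2\sqrt{m/V}.$$

Take the intervals given by Lemma 4 below, and let $w_\ell$ be the number of length $\ell$. All have length at least $2g$. At most $40L^3m/g^2\le40L^3V$ are too long to be admissible. The number of switches satisfies $S+1\le V$. Hence
$$\sum_{\ell\text{ admissible}}w_\ell\ge\frac A{3L^2g}-41L^3V.\tag{5}$$

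Fix an admissible $\ell$ and condition on all the $\omega_t$. The trial outcomes now form a fixed table, independent of the scouts' coins. Extend it to the unused positions beyond $M$ by declaring every entry there a hit.

Let $v_n=u_{n\ell}$. Among the $w_\ell$ blocks, let $G$ consist of those in which $v_n$ hits in every position. Lemma 1(b) gives
$$\mathbb E|G|\ge(1-Me^{-L})w_\ell\ge w_\ell/2.$$
With $N=m/\ell$, we also have
$$2N/H\le160L^3m/g^2\le160L^3V,\qquad\operatorname{Vol}(v)\le V,\qquad2^J\le4V.$$
Theorem 1(b) and (4) now give
$$\Gamma(g,\ell)\ge\frac{gw_\ell}{48}-CL^6\sqrt{Vm}.$$

Sum this over the at most $L$ admissible lengths, weight each by $L^{-2}$, and apply (5). Use (4) for all other values of $g$. The expected advantage in the epoch is then at least
$$\frac A{144L^4}-CL^5\sqrt{Vm}.$$

Finally, complete the last epoch with zero payouts, keeping the comparator at its last arm. Volume variation does not increase on subsequences, and the epoch lengths satisfy $\sum\sqrt m\le4\sqrt n$. Summing over epochs proves the lemma. ∎

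**Lemma 4.** *Suppose $u$ has $S$ switches and total advantage $A$ in an epoch, and let $g\ge1$. There are at least $A/(3L^2g)-S-1$ disjoint dyadic intervals on each of which $u$ is constant, has advantage at least $3Lg$, and has advantage at least $-3L^2g$ on every prefix.*

*Proof.* Call a dyadic interval *heavy* if $u$ is constant on it and has advantage at least $3Lg$. The minimal heavy intervals are disjoint. Let $w$ be their number.

A proper suffix of a minimal heavy interval is a union of at most $L$ proper dyadic subintervals. Each of these has advantage less than $3Lg$. Subtracting the suffix from the whole interval gives the prefix bound.

Starting from the whole epoch, repeatedly halve any interval that is heavy or on which $u$ is not constant. Each halved interval contains a switch or a minimal heavy interval, so there are at most $L(S+w)$ halvings. Every final piece has advantage less than $3Lg$. Thus
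$$A\le3Lg\,(1+L(S+w))\le3L^2g\,(1+S+w).\qquad∎$$

**Proof of Theorem 2.** Define
$$\rho_k=\mathbb E\sum_t\big[y(u_t,t)-y(X_t^k,t)\big],\qquad f_k=\gamma(1-\gamma)^k,\qquad B=CL^5\sqrt{K+\operatorname{Vol}(u)}.$$
Fix $k<k_*$. Condition on the sequence $(k_t)$ and on the coins of all layers with index greater than $k$. This determines the rounds assigned to layer $k$ and all its defaults $X_t^{k+1}$. Layer $k$ therefore faces a fixed table, and Lemma 2 applies to its rounds.

Now remove the conditioning. The pair $(X_t^k,X_t^{k+1})$ is independent of $k_t$, and the layer receives $f_kT$ rounds in expectation. By Jensen's inequality,
$$f_k(\rho_{k+1}-\rho_k)\ge\gamma f_k\,\rho_{k+1}-B\sqrt{f_kT}.$$
For $Q_k=(1-\gamma)^k\rho_k$, this reads
$$Q_k\le Q_{k+1}+B\sqrt{T/\gamma}\,(1-\gamma)^{k/2}.$$
We have $Q_{k_*}\le1/T$ and $\sum_{i\ge0}(1-\gamma)^{i/2}\le2/\gamma$. Hence
$$Q_k\le\frac1T+2B\sqrt T\,\gamma^{-3/2}(1-\gamma)^{k/2}.$$
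Using the independence of $k_t$ once more,
$$R_T(u)=\gamma\sum_{k<k_*}Q_k+Q_{k_*}\le2+4B\sqrt T\,\gamma^{-3/2}.$$
Substituting $\gamma$ and $B$ gives the bound.

For random payouts, average over the table. The arm $x_t$ is independent of the payouts of round $t$, so $\mathbb E\,y(x_t,t)=\mathbb E\,\mu(x_t,t)$. ∎

### A.3 Proof of the minimax rates

**Upper bound in Theorem 3.** Apply Theorem 2 with $\operatorname{Vol}(u)\le\lambda_p(\mathcal X)V_p(u)$, and use the trivial bound $T$. ∎

**Upper bound in Theorem 4.** Let $\epsilon_0$ be the value of $\epsilon_*$ when $P=0$. We have $|\mathcal N_1|=1$, and $|\mathcal N_\epsilon|\ge2$ for $\epsilon\le1/4$. It follows that
$$\frac1{2\sqrt T}\le\epsilon_0\le\epsilon_*\le\frac12.$$
The bound is trivial if $\epsilon_0=1/2$. Otherwise, run Posse on the disjoint union of the sets $\mathcal N_\epsilon$ with $\epsilon\ge2\epsilon_0$, placing different sets at infinite distance. Since (2) fails at $2\epsilon_0$ when $P=0$, each set has at most $1+4\epsilon_0^2T\le8\epsilon_0^2T$ points. Thus $K\le8\epsilon_*^2T\log_2T$ and $L=O(\ln T)$.

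Put $\epsilon=2\epsilon_*$. We round $u$ to a sequence $v$ in $\mathcal N_\epsilon$. In round $1$, and whenever $D(u_t,v_{t-1})>3\epsilon$, *reset* $v_t$ to a point within $\epsilon$ of $u_t$. Otherwise keep $v_t=v_{t-1}$. Then $R_T(u)\le R_T(v)+3\epsilon T$.

Suppose $s<t$ and $v_s\ne v_t$. Let $s'<t'$ be the last resets up to $s$ and $t$. At the first reset after $s'$, the sequence $u$ is more than $2\epsilon$ from $u_{s'}$. Hence
$$D(v_s,v_t)\le D(u_{s'},u_{t'})+2\epsilon\le2\operatorname{diam}\{u_{s'},\dots,u_{t'}\}.$$
Along any subsequence, the intervals $[s',t']$ overlap only at their endpoints. So $V_p(v)\le2^pP$. Since (2) fails at $\epsilon$,
$$\operatorname{Vol}(v)\le2^p\lambda_p(\mathcal N_\epsilon)P\le2^p\epsilon^2T.$$
Theorem 2 completes the proof. ∎

**Lower bounds in Theorems 3 and 4.** Let $\mathcal N$ be a finite metric space with at least two points, and write $\lambda=\lambda_p(\mathcal N)$. We choose $k\ge2$ candidate points and a number of phases $m\le T$.

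- If $|\mathcal N|\ge\lambda P$, take all points and $m=1$.
- Otherwise, take $x,x'$ attaining $\lambda$ and put $\delta=D(x,x')$. Take the $k=1+\lambda\delta^p$ points within $\delta$ of $x$, and $m=\min\{T,\,1+\lfloor P/(2\delta)^p\rfloor\}$.

In both cases, every sequence of candidates that is constant on each phase has $V_p\le P$. Also,
$$km\ge2^{-p-1}\min\{T,\ |\mathcal N|+\lambda P\}.\tag{6}$$

Divide the rounds into $m$ phases of length at most $2T/m$. In each phase, choose the best arm $z$ independently and uniformly from the candidates.

For Theorem 3, take $\mathcal N=\mathcal X$ and $\Delta=\frac18\min\{1,\sqrt{km/T}\}$. Give $z$ mean $\frac12+\Delta$ and every other arm mean $\frac12$.

For Theorem 4, take $\mathcal N=\mathcal N_{\epsilon_*}$ and $\Delta=2^{-(p+7)/2}\epsilon_*$, and set
$$\mu(x,t)=\tfrac12+(\Delta-D(x,z))^+.$$
These functions are $1$-Lipschitz, and different candidates give bumps with disjoint supports. By (2) and (6), $\Delta\le\frac18\sqrt{km/T}$.

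In both cases Lemma 5 below applies to each phase, conditional on the earlier phases. The average regret is at least $\Delta T/4$, so some fixed choice of best arms gives at least this regret. Together with (6), this proves both lower bounds. ∎

The next lemma is the standard argument of [1], with a gap that may vary in time.

**Lemma 5.** *Let $B_1,\dots,B_k$ be disjoint sets of arms, with $k\ge2$. Under hypothesis $i$, payouts are Bernoulli, with mean $\frac12$ outside $B_i$. Inside $B_i$ the means are at least $\frac12$, and their maximum in round $t$ is $\frac12+\Delta_t$. Suppose $\Delta_t\le\Delta\le\frac14$ and $n\Delta^2\le k/32$. Then the dynamic regret over $n$ rounds, averaged over $i$, is at least $\frac14\sum_t\Delta_t$.*

*Proof.* Let $\mathbb P_0$ be the law of the interaction when all means are $\frac12$. Let $n_i$ be the expected number of plays in $B_i$ under $\mathbb P_0$. The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le4\Delta^2n_i$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $\sqrt{2n\Delta^2/k}\le\frac14$.

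In each round, the average of $\mathbb P_i(x_t\in B_i)$ is therefore at most $\frac1k+\frac14\le\frac34$. Each play outside $B_i$ costs $\Delta_t$. ∎

**Proof of Corollary 1.** For $\epsilon\le1/4$, volume comparison gives $|\mathcal N_\epsilon|-1\asymp\epsilon^{-d}$. It also gives $\operatorname{rk}(x,x')\le(3D(x,x')/\epsilon)^d$ for distinct points of $\mathcal N_\epsilon$. Since $\epsilon<D(x,x')\le1$, we get $\lambda_p(\mathcal N_\epsilon)=O(\epsilon^{-r})$.

A farthest pair shows that $\lambda_p\ge|\mathcal N_\epsilon|-1$. The closed $\epsilon$-balls around the net cover a connected set, so some pair is within $2\epsilon$ and $\lambda_p\ge(2\epsilon)^{-p}$. Thus $\lambda_p\asymp\epsilon^{-r}$. Solving (2) gives
$$\epsilon_*\asymp T^{-1/(d+2)}+(P/T)^{1/(r+2)},$$
and Theorem 4 applies. ∎

**Proof of Corollary 2.** Under (B), apply Corollary 1 with $p=1$ and $P=T/T_w$.

Under (A), let the comparator move to a best arm every $n=\lceil T_w^{(d+2)/(d+3)}\rceil$ rounds. It loses at most $2n/T_w$ per round and has path length at most $T/n$. Corollary 1 gives the stated rate.

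For the lower bound, put $\Delta=c_dT_w^{-1/(d+2)}$, with $c_d>0$ small. The cube contains $k\ge\max\{2,(4\Delta)^{-d}\}$ disjoint open balls of radius $\Delta$, and $4T_w\Delta^2\le k/32$.

In each complete phase of $4T_w$ rounds, choose a centre $z$ independently and uniformly, and set $\mu(x,t)=\frac12+(\Delta_t-D(x,z))^+$. Over the four quarters of the phase, $\Delta_t$ is zero, rises linearly to $\Delta$, stays there, and returns linearly to zero. Any leftover rounds have constant mean $\frac12$.

Condition (A) holds. During each first quarter all arms are optimal, so a best arm can travel to the new centre at speed at most $1/T_w$. Hence (B) holds too. Lemma 5 gives regret at least $\Delta T_w/4$ per phase. ∎
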